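\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ev}{\mathbf{E}_v}
\newcommand{\Pv}{\mathbf{P}_v}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Decentralized Optimization without Consensus:\\ One Step-Size Rule for Every Network That Admits One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gossip with row-stochastic weights needs no out-degrees, but it gives the nodes unequal influence. Dividing each step size by the influence of its node removes the bias. In a time-varying network that influence depends on the future, so known step-size corrections are either non-causal or restricted to special weight sequences. We characterize the networks, with arbitrary weights and delays, on which some choice of step sizes solves every convex problem. The condition is that each model, traced backwards through the averaging steps, keeps visiting every node. We give a single causal rule, with no network parameter other than the number of nodes, that works on all such networks. The condition does not imply that gossip reaches consensus, and our analysis does not use consensus. The convergence rates depend on a mean age of information instead of a mixing time. For fixed weights they are linear in the largest time-varying delay, even when the mixing time is exponential in it. A buffered variant attains the leading term of centralized Stochastic Gradient Descent for non-convex objectives.
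\end{abstract}

\begin{IEEEkeywords}
Decentralized optimization, row-stochastic gossip, time-varying networks, unbounded delays, age of information.
\end{IEEEkeywords}

\section{Introduction}
Sensor networks, robot teams and collaborative learning systems often communicate by unacknowledged broadcasts. Each of $N$ nodes holds a function $f_n:\R^d\to\R$, and together they wish to minimize
\begin{equation}\label{eq:problem}
f(x)\coloneqq\frac1N\sum_{n=1}^N f_n(x).
\end{equation}
The simplest method lets each node average the models it hears, take a local gradient step, and broadcast the result. A node with many listeners then has more influence than a node with few, and the method minimizes the wrong function.

The DT-GO algorithm of Ortega and Jafarkhani~\cite{oj} repairs this by changing only the step sizes. During a warm-up, Node $n$ learns its entry $\pi_n$ of the left Perron vector of the gossip matrix. Afterwards it scales its steps by $1/(N\pi_n)$. The time-varying analysis in~\cite{oj} requires all gossip matrices to share this vector. That requirement generally fails when links drop at random, as in the experiments of~\cite{oj}, or when delays fluctuate. We answer the two questions this leaves open. On which networks can step sizes correct the bias at all? On which of those can the nodes compute the correction without knowing the future?

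\subsection{Previous work}
The standard analysis of gossiped gradient methods~\cite{tsitsiklis,no,koloskova} first shows that the local models stay close to a common average, and then follows that average. On directed graphs the bias is removed by Push-Sum, which uses out-degrees~\cite{pushsum}, or by estimating the Perron vector of a fixed matrix~\cite{mai,oj}. Without a correction, the iterates need not converge under time-varying row-stochastic weights~\cite{li}.

Two works are closest to ours. Lou et al.~\cite{lou} prove that correcting step sizes exist on every uniformly jointly strongly connected network with weights bounded below. Their step sizes depend on all future weight matrices. They give causal rules when the matrices share a Perron vector or are periodic. Liang, Song and Yuan~\cite{pulm} observe that this dependence on the future rules out estimating the influence in general. Their PULM protocol averages fixed vectors by letting each node repeatedly reset the weight of its own vector to $1/N$. Used as an inner loop, it yields exact optimization on uniformly connected networks without delays. Our rule uses their reset idea, but runs it indefinitely while the gradients change. Table~\ref{tab:comp} compares these results.

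When delays are unbounded, gossip may fail to reach consensus~\cite[Sec.~7.1]{bt}. Wu et al.~\cite{wu} nevertheless prove convergence to an approximate solution, for fixed symmetric weights and strongly convex local functions. Letting slow nodes catch up through larger steps appears in asynchronous Push-Sum~\cite{asyspa} and in federated learning~\cite{fedau}. Our proof draws on perturbed Lyapunov functions~\cite{kushner} and on the analysis of incremental methods~\cite{nb}. Its new ingredient is a perturbed function that is jointly convex in the model and in the bookkeeping variables.

\begin{table}[ht]
\centering
\caption{Exact methods with row-stochastic weights.}\label{tab:comp}
\begin{tabular}{llllll}
\toprule
Work & Weight sequences & Delays & Causal & Inner loop & Extra scalars sent\\
\midrule
\cite{mai} & fixed & none & yes & no & $N$\\
\cite[Thm.~4.4]{lou} & uniformly connected & none & no & no & $0$\\
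\cite{oj} & common Perron vector & bounded & yes & no & $0$ after warm-up\\
\cite{pulm} & uniformly connected & none & yes & yes & $N$\\
Theorem~\ref{thm:main} & all that can be corrected & unbounded & yes & no & $N+1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
We identify a property of the network, called recurrence, and prove the following.
\begin{itemize}
\item Step sizes that solve every convex problem exist if and only if the network is recurrent. One causal rule works on every recurrent network, so knowing the future does not enlarge the class of solvable networks (Theorem~\ref{thm:main}).
\item Consensus is unnecessary. The rule converges on networks where gossip never reaches agreement. It needs no self-loops, no lower bound on the weights, and no bound on the delays.
\item For smooth and non-smooth convex objectives, the error bound depends on the network only through the mean age of information $H$ (Theorem~\ref{thm:convex}).
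\item With a gradient buffer and a known bound on ages and delays, smooth non-convex problems are solved with the leading term of centralized SGD. The network enters only through a term of order $H/\epsilon$, up to a logarithm (Theorem~\ref{thm:nonconvex}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:alg} presents the model and the algorithm. Section~\ref{sec:asym} gives the characterization, and Section~\ref{sec:rates} gives the rates. Section~\ref{sec:examples} discusses examples and limitations, and Section~\ref{sec:concl} concludes. The theorems are proved in the appendices.

\subsection{Notation}
The Euclidean norm is $\norm{\cdot}$, and $\mathbf 1$ is the all-ones vector. For $b\in\R_+^N$ we write $|b|=\sum_m b_m$. The set of minimizers of $f$ is $X^\star$, and $\Delta(x)=f(x)-\min f$. Expectation over the gradient noise is denoted by $\E$.

\section{Proposed algorithm}\label{sec:alg}
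\subsection{Problem setup}
An \emph{event} is a pair $v=(n,k)$ consisting of a node $n$ and a round $k=k(v)\ge0$.

\begin{definition}[Network]
A network assigns to each event $v$ with $k(v)\ge1$ a probability distribution $W(v,\cdot)$ on the events of earlier rounds. If $W(v,u)>0$, we call $k(v)-k(u)$ a \emph{lag}.
\end{definition}

Thus $W(v,u)$ is the weight given at $v$ to the message sent at $u$. A sequence of row-stochastic matrices is the case in which all lags equal one. In general, messages may be lost, delayed, reordered or reused. We treat the weights as imposed, and a node sees only the weighted average of the messages it receives. The nodes know $N$ and have distinct identifiers. The network is fixed independently of the gradient noise.

We study the iteration
\begin{equation}\label{eq:iter}
x_v=\sum_u W(v,u)\,z_u,\qquad z_v=x_v-\alpha_v g_v,
\end{equation}
with $z_u=x^{[0]}$ in Round $0$. Here $g_v$ is a stochastic subgradient at $x_v$ of the local function, and $\alpha_v\ge0$. DT-GO takes $\alpha_{(n,k)}$ proportional to $1/\pi_n$.

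We say that \eqref{eq:iter} \emph{converges} if both $\E\dist(x_v,X^\star)$ and $\E\dist(z_v,X^\star)$ tend to zero as $k(v)\to\infty$. If the minimizer is unique, all nodes then converge to it. Otherwise they may approach different parts of $X^\star$.

\subsection{Tracing a model backwards}
The \emph{lineage} of $v$ is the Markov chain $v=v_0,v_1,\dots$ with transition probabilities $W$, ended when it reaches Round $0$. We write $\Pv$ and $\Ev$ for its law and expectation. It is used only in the analysis. Let $\rho_m$ be the round of the first event among $v_1,v_2,\dots$ that belongs to Node $m$, with $\rho_m=0$ if there is none.

\begin{definition}[Recurrence and mean age]
The network is \emph{recurrent} if, for every node $m$ and round $s$,
\[
\Pv(\rho_m<s)\to0\quad\text{as }k(v)\to\infty .
\]
It has \emph{mean age at most $H$} up to Round $K$ if $\Ev[k(v)-\rho_m]\le H$ for all $m$ and all $v$ with $1\le k(v)\le K$.
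\end{definition}

Recurrence says that any node could lead the network. Suppose all values are initially $0$, Node $m$ broadcasts $1$ from Round $s\ge1$ on, and the other nodes only average. The average received at $v$ is then $\Pv(\rho_m\ge s)$. A mean age that is bounded for all time implies recurrence, by Markov's inequality.

\subsection{Algorithm design}
For a fixed matrix, Kac's formula says that $1/\pi_n$ is the mean return time of the lineage to Node $n$. The correction of DT-GO can therefore be read as compensation for how long the model has been away. This reading refers only to the past.

We implement it with a \emph{ledger} $b\in\R^N$ that is averaged together with the model. Up to a common constant, $b_m$ is the total step size that Node $m$ has contributed to the model. A node removes the part $t$ that all nodes have contributed. It then takes the step that raises its own entry to a level $\eta$. The level is also averaged, and it decays at a rate set by $\gamma\ge0$.

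\begin{algorithm}[ht]
\caption{Ledger gossip at Node $n$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\eta_0>0$ and $\gamma\ge0$ with $\gamma\eta_0\le1/2$.
\STATE Broadcast $(x,b,\eta)=(x^{[0]},0,\eta_0)$.
\FOR{$k=1,2,\dots$}
\STATE \textbf{Average:} $(x,b,\eta)\gets$ weighted average of the received messages.
\STATE \textbf{Settle:} $t\gets\min_m b_m$; \ $b\gets b-t\mathbf1$; \ $\eta\gets(1-\gamma t)\eta$.
\STATE \textbf{Step:} $\alpha\gets\eta-b_n$; \ $x\gets x-\alpha g$, with $g$ a stochastic subgradient of $f_n$ at $x$; \ $b_n\gets\eta$.
\STATE Broadcast $(x,b,\eta)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $t_v$, $\alpha_v$ and $\eta_v$ for the values at the end of event $v$. They depend only on the past of the network, and not on the objectives or the noise. On the complete graph with uniform weights and $\gamma=0$, Algorithm~\ref{alg} is centralized SGD. When one model is passed around a cycle, it is the incremental gradient method.

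\subsection{Incorporating delays}\label{sec:delays}
Let $A$ be a fixed irreducible row-stochastic matrix. Suppose Node $n$ always gives weight $A_{nm}$ to the latest message it holds from Node $m$. Whatever the delays, the nodes visited by a lineage form a Markov chain with matrix $A$. Let $h(A)$ be the largest expected hitting or return time of that chain.

If all lags are at most $B$, then the mean age is at most
\begin{equation}\label{eq:delay}
H=B\,h(A).
\end{equation}
Suppose instead that the lags are unbounded, but every message is eventually replaced. Then the number of hops a lineage makes before it falls below Round $s$ tends to infinity with $k(v)$. The network is therefore recurrent.

\section{Asymptotic analysis}\label{sec:asym}
The following assumptions cover smooth functions, Lipschitz functions, and their sums.

\begin{assumption}\label{a:f}
Each $f_n$ is convex and $X^\star\ne\emptyset$. There are $L,G\ge0$ such that $\norm{g-g'}\le L\norm{x-x'}+G$ whenever $g\in\partial f_n(x)$ and $g'\in\partial f_n(x')$.
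\end{assumption}

Fix $x^\star\in X^\star$ and subgradients $g_n^\star\in\partial f_n(x^\star)$ with $\sum_ng_n^\star=0$. Define
\[
D_n(x)=f_n(x)-f_n(x^\star)-\langle g_n^\star,x-x^\star\rangle,\qquad
\zeta^2=\frac1N\sum_n\norm{g^\star_n}^2,\qquad R=\norm{x^{[0]}-x^\star}.
\]
Then $D_n\ge0$ and $\sum_nD_n=N\Delta$.

\begin{assumption}\label{a:noise}
Conditionally on earlier rounds, the vector $g$ drawn by Node $n$ at $x$ has its mean in $\partial f_n(x)$ and satisfies $\E\norm{g-g_n^\star}^2\le4LD_n(x)+2G^2+2\sigma^2$.
\end{assumption}

By Lemma~\ref{l:basic}, this holds when the variance is at most $\sigma^2$ everywhere. For convex $L$-smooth sample functions, it suffices that the variance at $x^\star$ is at most $\sigma^2$.

\begin{theorem}\label{thm:main}
For any network, the following are equivalent.
\begin{enumerate}
\item[(i)] There are step sizes $(\alpha_v)$ for which \eqref{eq:iter}, with any exact subgradients, converges for all Lipschitz convex $f_1,\dots,f_N$ with $X^\star\neq\emptyset$. These step sizes may depend on the entire network, including its future, but not on the objectives.
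\item[(ii)] The network is recurrent.
\item[(iii)] Algorithm~\ref{alg} converges under Assumptions~\ref{a:f} and~\ref{a:noise} whenever $\gamma>0$ and $16NL\eta_0\le1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:main}. It never compares the models of two nodes. We construct a function of one message that falls whenever the ledger is settled at a suboptimal point, and that gradient steps raise only slightly. The function is convex, so averaging cannot increase it, whichever messages are averaged.

\section{Finite-time analysis}\label{sec:rates}
\subsection{Convex case}
We now take $\gamma=0$, so that $\eta=\eta_0$ is constant. Set $t_u=0$ in Round $0$, and define
\begin{gather}
T_v=\Ev\sum_jt_{v_j},\qquad \bar x_v=\frac1{T_v}\Ev\sum_jt_{v_j}x_{v_j},\nonumber\\
\delta(\eta)=2\eta\sigma^2+N\eta\,G(4G+2\zeta+\sigma)+6L(N\eta\zeta)^2.\label{eq:delta}
\end{gather}
A node can compute the weighted average $\bar x_v$ if the running sums of $t$ and $tx$ are gossiped as well. This costs a second vector per message. Part (b) below concerns the current model and does not need it.

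\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{a:f} and~\ref{a:noise} hold, with $\gamma=0$ and $16NL\eta\le1$. Let $v$ be any event of Round $K$, and let the mean age up to Round $K$ be at most $H$.
\begin{enumerate}
\item[(a)] We have $T_v\ge\eta(K/H-1)$. Whenever $T_v\ge\eta$,
\begin{equation}\label{eq:rate}
\E\Delta(\bar x_v)\le\frac{20R^2}{NT_v}+60\,\delta(\eta).
\end{equation}
In particular, a suitable $\eta$ gives $\E\Delta(\bar x_v)\le\epsilon$ at every node after
\[
K=\mathcal O\left(H+HR^2\left(\frac{\sigma^2}{N\epsilon^2}+\frac{G(G+\zeta+\sigma)}{\epsilon^2}+\frac{\sqrt L\,\zeta}{\epsilon^{3/2}}+\frac L\epsilon\right)\right)\quad\text{rounds.}
\]
\item[(b)] Suppose also that $\Delta(x)\ge\frac\mu2\norm{x-x^\star}^2$ with $0<\mu N\eta\le1$, and that all lags are at most $H$. Then
\[
\E\norm{x_v-x^\star}^2\le4R^2\exp\left(-\frac{\mu N\eta}{128}\left\lfloor\frac K{3H}\right\rfloor\right)+\frac{256\,\delta(\eta)}\mu+2(N\eta\zeta)^2 .
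\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:convex}. The value of $\eta$ needed for a given accuracy does not depend on the weights or the delays. The network determines only how fast $T_v$ grows.

\subsection{Non-convex case}
In Theorem~\ref{thm:convex}, $H$ multiplies the noise term. Section~\ref{sec:examples} shows that this is unavoidable for iteration~\eqref{eq:iter}. Stochastic Push-Pull can also lose its linear speedup on time-varying networks~\cite{pushpull}. A local gradient buffer removes the factor and handles non-convex objectives.

\begin{assumption}\label{a:nc}
Each $f_n$ is $L$-smooth, $f(x^{[0]})-\inf f\le F_0$, and $\frac1N\sum_n\norm{\nabla f_n(x)}^2\le\hat\zeta^2+P\norm{\nabla f(x)}^2$ for all $x$. Each node can draw one independent unbiased gradient per round, with variance at most $\hat\sigma^2$.
\end{assumption}

The \emph{buffered variant} raises the level by the clock. Epoch $j\ge0$ consists of Rounds $2Mj+1,\dots,2M(j+1)$. A message is a pair $(x,c)$, initially $(x^{[0]},0)$, and $\eta=1/(NL)$. In each round of Epoch $j$, Node $n$ averages and then sets
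\[
x\gets x-(\eta j-c_n)\,g_n^{[j-1]},\qquad c_n\gets\eta j,
\]
where $g_n^{[-1]}=0$. In Round $2Mj+M$ it stores its averaged model as $w_n^{[j]}$. During the next $M$ rounds it draws $M$ gradients at $w_n^{[j]}$, and their mean is $g_n^{[j]}$.

\begin{theorem}\label{thm:nonconvex}
Let Assumption~\ref{a:nc} hold, let the mean age and all lags be at most $H$, and let $0<\epsilon\le LF_0$. There are $M$ and $J$ such that $\frac1J\sum_{j<J}\E\norm{\nabla f(w_n^{[j]})}^2\le\epsilon$ at every node. The number of rounds is
\[
2MJ=\mathcal O\left(\frac{\hat\sigma^2}{N\epsilon^2}+\frac H\epsilon\log\Big(2+P+\frac{LF_0+\hat\sigma^2+\hat\zeta^2}\epsilon\Big)\right)\cdot LF_0 .
\]
\end{theorem}

The proof is in Appendix~\ref{ap:nonconvex}. This variant is close to PULM~\cite{pulm} with mini-batches and without restarts. Unlike Algorithm~\ref{alg}, it needs a common clock and a bound on $H$. It obtains the leading term of~\cite{oj} without a common Perron vector or a mixing assumption.

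\section{Examples}\label{sec:examples}
\subsection{Networks that are covered}
\emph{Random link failures.} Take a strongly connected graph with self-loops. In each round, let every other link fail independently with probability $p_{err}<1$, and let each node average uniformly over what it receives. This is the time-varying experiment of~\cite{oj}. After averaging over the failures, the lineage follows an irreducible Markov chain on the nodes. The mean of $\Pv(\rho_m<s)$ therefore decays geometrically in $k(v)$ and is summable over $v$. Hence the network is almost surely recurrent.

\emph{Slow or absent consensus.} This example follows~\cite[Sec.~7.1]{bt}. Two nodes each give weight $1/2$ to their own last value and $1/2$ to the last value received from the other. They exchange values every $B$ rounds. Under plain gossip, each period multiplies their difference by $-(1-2^{1-B})$, so halving it takes order $B2^B$ rounds. By \eqref{eq:delay}, our bounds hold with $H=2B$.

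If the periods have lengths $2,3,4,\dots$, then the product of the factors $1-2^{1-B}$ is positive, and gossip never reaches consensus. The network is still recurrent, and its mean age up to Round $K$ is $\mathcal O(\sqrt K)$.

\subsection{Limitations}
\emph{The factor $H$ on the noise.} Let one model travel around a cycle, making one hop every $B$ rounds. All other events copy it, and their messages are never used. The mean age is at most $H=NB$, and any model in Round $K$ depends on at most $NK/H+1$ samples. The usual sample lower bound for stochastic convex optimization~\cite{ny} then forces $K=\Omega(H\sigma^2R^2/(N\epsilon^2))$ for small $\epsilon$, for any objective-independent step sizes in \eqref{eq:iter}.

The mean age is at least $N/2$ once $K\ge N$. On a rapidly mixing network with a known Perron vector, the bounds of~\cite{oj} can therefore be better than Theorem~\ref{thm:convex}.

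\emph{Some side information is needed.} Let Nodes 1 and 2 copy Node 3, and let Node 3 average them with weights $\theta$ and $1-\theta$. If step sizes depend only on a node's own incoming weights, then those of Nodes 1 and 2 do not depend on $\theta$. Take $f_1(x)=x$, $f_2(x)=-x+|x-a|/10$ and $f_3=0$.

Let $S_1,S_2$ be the cumulative steps of the two nodes over the odd rounds. Reaching every $a$ requires $S_1+S_2\to\infty$. Staying bounded then requires all limit points of $\theta S_1/((1-\theta)S_2)$ to lie in $[0.9,1.1]$. This cannot hold for both $\theta=1/2$ and $\theta=2/3$.

\section{Conclusions}\label{sec:concl}
For convex objectives, step sizes can correct row-stochastic gossip exactly on the recurrent networks, and a ledger of past steps finds the correction on all of them. The mean age of information bounds the time needed, even when gossip mixes slowly or not at all.

We leave open how few scalars a rule that works on all recurrent networks can send. We have also not characterized the networks on which \eqref{eq:iter} can solve non-convex problems without a buffer.

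\appendices
\section{Lemmas and remarks}
In this appendix, Assumptions~\ref{a:f} and~\ref{a:noise} hold and $16NL\eta_0\le1$. All states of Algorithm~\ref{alg} lie in the convex set
\[
\mathcal S=\{(x,b,\eta):0<\eta\le\eta_0,\ b\in[0,\eta]^N\}.
\]
Indeed, Settle lowers every $b_m$ by $t$ and lowers $\eta$ by $\gamma\eta t\le t/2$. In particular, $0\le\alpha_v\le\eta_v$.

For a function $V$ on $\mathcal S$, let $\bar V(v)$ be its expected value on the message sent at $v$. Call $V$ \emph{monotone} if it is convex and neither Settle nor Step increases its expected value.

\begin{lemma}[Backward recursion]\label{l:back}
Let $V$ be convex. Suppose that at each event $u$ after Round $0$, Settle and Step together change its expected value by at most $r_u\in\R$. Then, for every stopping time $\tau$ of the lineage,
\[
\bar V(v)\le\Ev\Big[\bar V(v_\tau)+\sum_{j<\tau}r_{v_j}\Big].
\]
If $V$ is monotone and $\tau\ge1$, then $\Ev\bar V(v_\tau)$ bounds the expected value of $V$ after each of the three operations at $v$.
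\end{lemma}
\begin{IEEEproof}
By Jensen's inequality, the expected value after Average is at most $\sum_uW(v,u)\bar V(u)$. Hence $\bar V(v_i)+\sum_{j<i}r_{v_j}$ is a submartingale along the lineage. The lineage has bounded length, so optional stopping gives both claims.
\end{IEEEproof}

\begin{lemma}[Basic inequalities]\label{l:basic}
Let $p\in\partial D_n(x)$, $\norm{x'-x}\le r$, and $e=4Lr^2+Gr$. Then
\begin{gather}
D_n(x')\le D_n(x)+\langle p,x'-x\rangle+\tfrac L2r^2+Gr,\label{eq:b1}\\
\norm p^2\le4LD_n(x)+2G^2,\qquad \norm p\,r\le\tfrac18D_n(x)+e,\label{eq:b2}\\
D_n(x)\le\tfrac87\big(D_n(x')+e\big).\label{eq:b3}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Integrating subgradients along the segment gives \eqref{eq:b1}. Apply it in the direction $-p$, use $D_n\ge0$, and optimize over $r$. This gives $\norm p\le\sqrt{2LD_n(x)}+G$, which implies \eqref{eq:b2}. Finally, $D_n(x')\ge D_n(x)-\norm pr$ gives \eqref{eq:b3}.
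\end{IEEEproof}

Define two linear functions of the state,
\[
y=x+\sum_mb_mg_m^\star,\qquad a_m=b_m+\frac12\Big(\eta-\frac{|b|}N\Big).
\]
They satisfy $\norm{y-x}\le N\eta\zeta$ and $0\le a_m\le2\eta$. Settle leaves $y$ unchanged, because $\sum_mg_m^\star=0$. Step at Node $n$ replaces $y$ by $y^+=y-\alpha(g-g_n^\star)$.

Let $\phi(a)=a/8+a^2/(32\eta_0)$. On $[0,2\eta_0]$ we have $\frac18\le\phi'\le\frac14$, so $0\le\phi(a_m)\le\eta/2$. Our Lyapunov function is
\begin{equation}\label{eq:psi}
\Psi=\frac12\norm{y-x^\star}^2+\sum_m\phi(a_m)D_m(y)+\frac{NG^2}{16}\sum_ma_m^2 .
\end{equation}

\begin{lemma}[Convex Lyapunov function]\label{l:psi}
The function $\Psi$ is convex on $\mathcal S$. Settle decreases it by at least $Nt\Delta(y)/16$. Step increases its conditional expectation by at most $\alpha\,\delta(\eta)$, with $\delta$ as in \eqref{eq:delta}.
\end{lemma}
\begin{IEEEproof}
\emph{Convexity.} It suffices to find a supporting affine function at each point $(y,a)$ of $\R^d\times[0,2\eta_0]^N$. Take $p_m\in\partial D_m(y)$ and another point $(y+\xi,a+\beta)$ of this set. Since $\phi\ge0$ and $\phi'\le\frac14$,
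\begin{align*}
\phi(a_m+\beta_m)D_m(y+\xi)&\ge\phi(a_m+\beta_m)\big(D_m(y)+\langle p_m,\xi\rangle\big)\\
&\ge\big(\phi(a_m)+\phi'(a_m)\beta_m\big)D_m(y)+\phi(a_m)\langle p_m,\xi\rangle
+\frac{\beta_m^2D_m(y)}{32\eta_0}-\frac{|\beta_m|\norm{p_m}\norm\xi}4 .
\end{align*}
By Young's inequality and \eqref{eq:b2},
\[
\frac{|\beta_m|\norm{p_m}\norm\xi}4\le\frac{\norm\xi^2}{2N}+\frac{N\beta_m^2\norm{p_m}^2}{32}
\le\frac{\norm\xi^2}{2N}+\frac{\beta_m^2D_m(y)}{32\eta_0}+\frac{NG^2}{16}\beta_m^2 .
\]
After summing over $m$, the second-order terms of the two quadratics in \eqref{eq:psi} cancel the remaining negative terms. What is left is affine in $(\xi,\beta)$ and equals $\Psi(y,a)$ at the origin.

\emph{Settle.} The point $y$ is unchanged and every $a_m$ falls by at least $t/2$. The claim follows from $\phi'\ge\frac18$ and $\sum_mD_m=N\Delta$.

\emph{Step.} Condition on the past. Write $D=D_n(x)$, $p=\E[g-g_n^\star]\in\partial D_n(x)$, and $Q=\E\norm{g-g_n^\star}^2$. Let $e$ be as in Lemma~\ref{l:basic}, with $r=N\eta\zeta$. We bound three contributions.

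First, $\langle p,x-x^\star\rangle\ge D$, so \eqref{eq:b2} gives $\langle p,y-x^\star\rangle\ge\frac78D-e$. The expected change of $\frac12\norm{y-x^\star}^2$ is therefore at most
\begin{equation}\label{eq:c1}
\alpha\big(-\tfrac78D+e+\tfrac12\eta Q\big).
\end{equation}

Second, change $a$ with $y$ fixed. Raise $a_n$ by $\alpha$, which keeps it below $2\eta$, and then lower every entry by $\alpha/(2N)$. By \eqref{eq:b3}, $D_n(y)\le\frac87(D+e)$. The last two terms of \eqref{eq:psi} thus change by at most
\begin{equation}\label{eq:c2}
\alpha\big(\tfrac27(D+e)-\tfrac1{16}\Delta(y)+\tfrac14N\eta G^2\big).
\end{equation}

Third, move $y$ to $y^+$ in the middle term of \eqref{eq:psi}. By \eqref{eq:b1},
\[
\E D_m(y^+)-D_m(y)\le\alpha\big(\norm{p_m}\norm p+\tfrac12L\eta Q+G\sqrt Q\big).
\]
Here $\norm{p_m}\norm p\le2LD_m(y)+2LD+2G^2$ and $G\sqrt Q\le2LD+\frac32G^2+\sqrt2G\sigma$. Multiply by the bound $\eta/2$ on $\phi$, sum over $m$, and use $NL\eta\le\frac1{16}$. This contribution is at most
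\begin{equation}\label{eq:c3}
\alpha\big(\tfrac1{16}\Delta(y)+\tfrac18D+N\eta(\tfrac74G^2+G\sigma)+\tfrac1{64}\eta Q\big).
\end{equation}

Add \eqref{eq:c1}--\eqref{eq:c3}. The terms in $Q$ total at most $\alpha\eta Q\le\alpha(\frac14D+2N\eta G^2+2\eta\sigma^2)$. The terms in $\Delta(y)$ cancel. The coefficient of $\alpha D$ is $-\frac78+\frac27+\frac18+\frac14<0$. What remains is at most $\alpha(\frac97e+4N\eta G^2+N\eta G\sigma+2\eta\sigma^2)\le\alpha\delta(\eta)$.
\end{IEEEproof}

\begin{lemma}[Summable errors]\label{l:theta}
Let $\gamma>0$ and $\Theta=(2N\eta-|b|)^2/(2N)+2N\eta/\gamma$. Then $\Theta$ is convex and $0\le\Theta\le3N\eta/\gamma$. Settle does not increase $\Theta$, and Step decreases it by at least $\alpha\eta$.
\end{lemma}
\begin{IEEEproof}
The linear quantity $X=2N\eta-|b|$ lies in $[N\eta,2N\eta]$, which gives convexity and the bounds. Step lowers $X$ by $\alpha$, and hence lowers $X^2/(2N)$ by at least $\alpha\eta$. Settle raises $X$ by at most $Nt$, and hence raises $X^2/(2N)$ by at most $2N\eta t$. It lowers $2N\eta/\gamma$ by exactly $2N\eta t$.
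\end{IEEEproof}

\begin{lemma}[Progress]\label{l:U}
Let $q\ge0$ be a scalar that is averaged with the state and multiplied by $1-\lambda t$ in Settle, where $0\le\lambda\eta_0\le1$. For every $\theta>0$ and node $m$, the function $U_m=(q-\theta-\lambda\theta b_m)_+$ is monotone. After Settle, $q\le\theta+\max_mU_m$.
\end{lemma}
\begin{IEEEproof}
The function is convex, and Step can only raise $b_m$. Settle changes its argument by $-\lambda t(q-\theta)$, which is non-positive if $q\ge\theta$. If $q<\theta$, then $U_m=0$ after Settle. The last claim holds because some entry of $b$ is zero after Settle.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}
Lipschitz objectives satisfy Assumption~\ref{a:f} with $L=0$, and the steps of Algorithm~\ref{alg} do not depend on the objectives. Hence (iii) implies (i).

\subsection{(i) implies (ii)}
Suppose there are $m$, $s\ge1$ and $c>0$ such that $\Pv(\rho_m<s)\ge c$ for infinitely many $v$. Take $d=1$, $x^{[0]}=0$, $f_m(x)=|x-a|$ with $a>0$, and $f_n=0$ for $n\ne m$. Use the subgradient $+1$ at $x=a$.

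At Node $m$ we have $|z_v-x_v|=\alpha_v$. Convergence therefore forces these step sizes to have a finite supremum $A$, which does not depend on $a$. By induction, every model is at most $a+A$, and every message sent before Round $s$ is at most $sA$.

Stop the lineage at the first $\tau\ge1$ for which $v_\tau$ belongs to Node $m$ or precedes Round $s$. The other nodes only average, so $x_v=\Ev z_{v_\tau}$. If $\rho_m<s$, then $v_\tau$ precedes Round $s$. For infinitely many $v$ we obtain
\[
x_v\le sA+(1-c)(a+A).
\]
The right side is less than $a-1$ for large $a$, which contradicts convergence.

\subsection{(ii) implies (iii)}
\emph{Step 1: the level tends to zero.} Suppose that $\limsup_{k(v)\to\infty}\eta_v=2\theta>0$. Apply Lemma~\ref{l:U} with $q=\eta$ and $\lambda=\gamma$. A message sent by Node $m$ after Round $0$ has $b_m=\eta$. Along these messages,
\[
\limsup U_m\le(\theta-2\gamma\theta^2)_+<\theta .
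\]
Stop the lineage at its first visit to Node $m$ after $v_0$, or at Round $0$. Since $U_m\le\eta_0$, recurrence and Lemma~\ref{l:back} give the same bound on $\limsup U_m$ after Settle at all nodes. This holds for each $m$, so Lemma~\ref{l:U} gives $\limsup\eta_v<2\theta$. This contradiction shows that $\eta_v\to0$.

Unrolling the recursion for $\eta$, and using $\gamma t\le\frac12$, gives
\[
\frac{\eta_v}{\eta_0}=\Ev\prod_j(1-\gamma t_{v_j})\ge\Ev\exp\Big(-2\gamma\sum_jt_{v_j}\Big).
\]
Hence
\begin{equation}\label{eq:mass}
\Pv\Big(\sum_jt_{v_j}\le A\Big)\to0\quad\text{for every }A .
\end{equation}

\emph{Step 2: uniform bounds.} The constants $C_i$ below do not depend on $v$. Let $y_u$ be the value of $y$ after Average at $u$, and let $\Delta_u=\E\Delta(y_u)$.

We have $\delta(\eta)\le C_1\eta$ for $\eta\le\eta_0$. By Lemmas~\ref{l:psi} and~\ref{l:theta}, the non-negative function $\Psi+C_1\Theta$ is monotone, and its expectation falls by at least $Nt_u\Delta_u/16$ at $u$. Lemma~\ref{l:back} yields
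\begin{equation}\label{eq:unif}
\E\norm{y_v-x^\star}^2\le C_2,\qquad\Ev\sum_jt_{v_j}\Delta_{v_j}\le C_2 .
\end{equation}
By \eqref{eq:b1} at $x^\star$ and Assumption~\ref{a:noise}, the second moments of $g-g_n^\star$ are also uniformly bounded.

\emph{Step 3: a monotone distance.} Let $\omega(y)=(1+\dist(y,X^\star)^2)^{1/2}-1$, which is convex. Consider Step, with $p$ and $Q$ as in Lemma~\ref{l:psi}, and let $y^\star$ be the projection of $y$ onto $X^\star$.

The functions $D_m$ are non-negative and sum to zero at $y^\star$, so $D_n(y^\star)=0$. Hence $\langle p,x-y^\star\rangle\ge0$. The conditional expectation of $\dist(y,X^\star)^2$ thus grows by at most $2\alpha\norm pN\eta\zeta+\alpha^2Q$. By concavity of the square root and Step 2, $\E\omega(y)$ grows by at most $C_3\alpha\eta$. Therefore $V=\omega(y)+C_3\Theta$ is monotone. Let $V_0$ be its initial value.

\emph{Step 4: a small gap implies a small distance.} For $\epsilon,r>0$, compactness gives $c>0$ such that $\Delta(y)\ge c\dist(y,X^\star)$ whenever $\dist(y,X^\star)\ge\epsilon$ and $\norm{y-x^\star}\le r$. So, for all $y$,
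\[
\omega(y)\le\dist(y,X^\star)\le\epsilon+\frac{\Delta(y)}c+\frac{\norm{y-x^\star}^2}r .
\]
By \eqref{eq:unif}, there is a function $\chi$, with $\chi(\kappa)\to0$ as $\kappa\to0$, such that $\Delta_u\le\kappa$ implies $\E\omega(y_u)\le\chi(\kappa)$.

\emph{Step 5: conclusion.} Fix $\kappa>0$ and $s\ge1$. Call $u$ \emph{good} if $k(u)\ge s$ and $\Delta_u\le\kappa$. Stop the lineage at its first good event after $v_0$, or at Round $0$ if there is none.

The event $v_0$ and the events before Round $s$ contribute at most $s\eta_0$ to $\sum_jt_{v_j}$. If there is no good event, then all other events of the lineage have $\Delta_u>\kappa$. By \eqref{eq:unif} and Markov's inequality, for every $A>0$,
\[
\Pv(\text{no good event})\le\Pv\Big(\sum_jt_{v_j}\le A+s\eta_0\Big)+\frac{C_2}{\kappa A}.
\]
By \eqref{eq:mass}, and since $A$ is arbitrary, this probability tends to zero. Lemma~\ref{l:back} bounds $\E\omega(y)$, both before and after Step at $v$, by
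\[
\chi(\kappa)+\frac{3NC_3}\gamma\sup_{k(u)\ge s}\eta_u+V_0\,\Pv(\text{no good event}).
\]
Let $k(v)\to\infty$, then $s\to\infty$, then $\kappa\to0$. This gives $\E\omega(y)\to0$. Finally, $\dist(y,X^\star)\le\omega+\sqrt{2\omega}$, and the model is within $N\eta_v\zeta$ of $y$ both before and after Step. This proves (iii). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:convex}}\label{ap:convex}
\subsection{Part (a)}
Regard $T$ as a state variable that starts at $0$, is averaged, and grows by $t$ in Settle. Put $c_m=T+b_m$. Settle does not change $c_m$, and neither does Step at a node other than $m$. An event $u$ of Node $m$ after Round $0$ sends $c_m=T_u+\eta$. Since $\min_mb_m=0$ after Settle, $T_v$ is the smallest entry of $c$ after Average at $v$.

We show by induction on the round that $T_v+\eta\ge\eta k(v)/H$. Stop the lineage at its first visit $u$ to Node $m$ after $v_0$, or at Round $0$. After Average at $v$,
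\[
c_m=\Ev\big[(T_u+\eta)\mathbf 1_{\{\rho_m\ge1\}}\big]\ge\frac\eta H\Ev\rho_m\ge\frac\eta H\big(k(v)-H\big).
\]
Taking the minimum over $m$ completes the induction.

Write $\delta=\delta(\eta)$ and $\Phi=\Psi+\delta\,(N\eta-|b|)$. This function is convex and non-negative. By Lemma~\ref{l:psi}, Step does not increase its expectation, and Settle changes it by at most
\begin{equation}\label{eq:settle}
Nt\big(\delta-\Delta(y)/16\big).
\end{equation}
Initially $a_m=\eta/2$ and $\Delta(x^{[0]})\le LR^2/2+GR$. Hence the initial value of $\Phi$ satisfies
\[
\Phi_0\le R^2+\tfrac1{32}(N\eta G)^2+N\eta\delta\le R^2+2N\eta\delta .
\]
Let $\Delta_u=\E\Delta(y_u)$ as before. If $T_v\ge\eta$, then Lemma~\ref{l:back} gives
\[
\frac1{T_v}\Ev\sum_jt_{v_j}\Delta_{v_j}\le\frac{16\Phi_0}{NT_v}+16\delta\le\frac{16R^2}{NT_v}+48\delta .
\]
By \eqref{eq:b3}, $\Delta(x_u)\le\frac87(\Delta(y_u)+\delta)$. Convexity of $\Delta$ now gives \eqref{eq:rate}.

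For $K\ge2H$ we have $T_v\ge\eta K/(2H)\ge\eta$. The bound on $K$ follows by taking the largest $\eta\le1/(16NL)$ with $60\delta(\eta)\le\epsilon/2$.

\subsection{Part (b)}
From \eqref{eq:psi} and $\mu N\eta\le1$,
\[
\Phi\le\Big(\frac1\mu+\frac{N\eta}2\Big)\Delta(y)+\frac{(N\eta G)^2}4+N\eta\delta\le\frac2\mu\big(\Delta(y)+\delta\big).
\]
Put $\lambda=\mu N/32$. By \eqref{eq:settle}, the value $\Phi'$ after Settle satisfies
\[
\Phi'-64\delta/\mu\le(1-\lambda t)(\Phi-64\delta/\mu).
\]
Let $q$ be the scalar of Lemma~\ref{l:U} with initial value $1$. By induction, $\E\Phi\le R^2q_v+64\delta/\mu$ after Settle and after Step at $v$. Also $\norm{x-x^\star}^2\le4\Phi+2(N\eta\zeta)^2$. It remains to bound $q_v$.

Suppose $q_u\le2\theta$ whenever $s\le k(u)\le K$, and let $s+3H\le k(v)\le K$. Stop the lineage at the first event after $v_0$ that belongs to Node $m$ or has round at most $k(v)-2H$. Since lags are at most $H$, this event comes after Round $s$. By Markov's inequality, it belongs to Node $m$ with probability at least $\frac12$.

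At that event $U_m\le\theta$, and $U_m\le\theta(1-\lambda\eta)$ if it belongs to Node $m$. Lemmas~\ref{l:back} and~\ref{l:U} therefore give $q_v\le2\theta(1-\lambda\eta/4)$. Iterating from $s=0$ yields $q_v\le(1-\lambda\eta/4)^{\lfloor k(v)/(3H)\rfloor}$, which proves (b). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:nonconvex}}\label{ap:nonconvex}
\emph{Ages have geometric tails.} By Markov's inequality, $\Pv(k(v)-\rho_m\ge2H)\le\frac12$. The first event of the lineage that is at least $2H$ rounds old is less than $3H$ rounds old. Restarting the argument there gives
\[
\Pv\big(k(v)-\rho_m\ge3H\ell\big)\le2^{-\ell},\qquad\ell=0,1,\dots
\]
Take an integer $\nu\ge1$ and $M\ge3H\nu$, and put $\kappa=2^{1-\nu}$.

\emph{All buffered gradients get nearly equal weight.} After Average at $v$, the value $c_m/\eta$ is the expected epoch of Round $\rho_m$, where Round $0$ counts as Epoch $0$. If $v$ lies in Epoch $i$ and $k(v)\ge2Mi+M$, then
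\begin{equation}\label{eq:deficit}
0\le i-\frac{c_m}\eta\le\sum_{\ell\ge1}\Pv\big(k(v)-\rho_m\ge\ell M\big)\le\kappa .
\end{equation}
The same bound holds for the message sent at $v$.

Now let $v=(n,2Mj+M)$. Unrolling the iteration gives
\[
w_n^{[j]}=x^{[0]}-\sum_m\sum_{i=1}^j\beta_{mi}\,g_m^{[i-1]},
\]
where $\beta_{mi}$ is the expected total step of Node $m$ in Epoch $i$ along $v_1,v_2,\dots$.

For $i<j$, the partial sum $\beta_{m1}+\dots+\beta_{mi}$ is the expected value of $c_m$ sent at the first event of the lineage that precedes Epoch $i+1$. That event lies in the last $H$ rounds of Epoch $i$. For $i=j$, the partial sum is $c_m$ after Average at $v$. In both cases \eqref{eq:deficit} applies, so $|\beta_{mi}-\eta|\le\kappa\eta$.

Define $\tilde x^{[j]}=x^{[0]}-\eta\sum_m\sum_{i<j}g_m^{[i]}$. Since $\eta=1/(NL)$,
\begin{equation}\label{eq:close}
L\norm{w_n^{[j]}-\tilde x^{[j]}}\le\frac\kappa N\sum_{i<j}\sum_m\norm{g_m^{[i]}}.
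\end{equation}

\emph{Descent.} Let
\[
\Gamma=\sum_{j<J}\E\norm{\nabla f(\tilde x^{[j]})}^2,\qquad
Z=L^2\sum_{j<J}\max_n\E\norm{w_n^{[j]}-\tilde x^{[j]}}^2 .
\]
Both are finite, by induction over the epochs. The Cauchy--Schwarz inequality in \eqref{eq:close} and Assumption~\ref{a:nc} give
\begin{equation}\label{eq:Z}
Z\le\kappa^2J^2\big(J(\hat\sigma^2+2\hat\zeta^2)+2P\Gamma+2Z\big).
\end{equation}
Write $\tilde x^{[j+1]}=\tilde x^{[j]}-(\nabla f(\tilde x^{[j]})+e_j)/L$. Smoothness gives
\[
f(\tilde x^{[j+1]})\le f(\tilde x^{[j]})-\frac1{2L}\big(\norm{\nabla f(\tilde x^{[j]})}^2-\norm{e_j}^2\big).
\]
The error $e_j$ is the sum of the bias $\frac1N\sum_n(\nabla f_n(w_n^{[j]})-\nabla f_n(\tilde x^{[j]}))$ and conditionally centered noise of variance at most $\hat\sigma^2/(NM)$. Summing over $j$ yields
\begin{equation}\label{eq:Gamma}
\Gamma\le2LF_0+Z+\frac{J\hat\sigma^2}{NM}.
\end{equation}

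\emph{Parameters.} Put $\epsilon'=\epsilon/9$ and $J=\lceil2LF_0/\epsilon'\rceil$. Choose the least $\nu$ such that
\[
8\kappa^2J^2\big(1+P+(\hat\sigma^2+2\hat\zeta^2)/\epsilon'\big)\le1,
\]
and set $M=\lceil\max\{3H\nu,\ \hat\sigma^2/(N\epsilon')\}\rceil$.

Then \eqref{eq:Z} gives $Z\le J\epsilon'/6+\Gamma/3$. With \eqref{eq:Gamma}, this yields $\Gamma\le\frac{13}4J\epsilon'$ and $Z\le\frac54J\epsilon'$. Therefore
\[
\frac1J\sum_{j<J}\E\norm{\nabla f(w_n^{[j]})}^2\le\frac{2(\Gamma+Z)}J\le\epsilon ,
\]
and $2MJ$ has the stated order. \hfill$\blacksquare$

\end{document}
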